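# Minimax Bounds and a Scale Decomposition Method for Wavelet Inpainting under Random Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reconstruction of a periodic image with $N^d$ pixels, $d\ge2$, from its mean value and a random part of its full wavelet transform. Each coefficient is received exactly, independently of the others, with a fixed probability $p\in(0,1)$. For a class of wavelets containing the Haar, Daubechies and JPEG2000 wavelets, we bound the smallest root mean square error that any method can attain on a Sobolev ball of order $s$. For $s>\sigma$ the bounds have the form $N^{\sigma-s}$, up to a logarithm if $\sigma=0$. The upper and lower exponents $\sigma$ both equal a regularity exponent of the wavelet if $p$ is close to one, or if that regularity exponent is at least $M-d/2$, where $M$ is the number of vanishing moments. Otherwise both are $M-d/2-\Theta(p)$ as $p\to0$. The upper bounds are attained by a linear method using $O(N^d\log^2N)$ operations. For the Haar wavelet on a randomly shifted grid it recovers every bounded image of bounded variation with mean square error $O(N^{-1}\log N)$, which is optimal up to the logarithm. In contrast, for small $p$, total variation Haar inpainting has an error of order at least $N^{-Cp}$ on a Lipschitz image, whatever its parameters.

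## 1 Introduction

Images are commonly stored and transmitted as wavelet coefficients, and some of these may be lost on the way. Restoring the image from the remaining ones is called wavelet inpainting. Since the work of Chan, Shen and Zhou [6], the usual approach is to solve a problem of the form

$$\min_w\ \tfrac12\|Tw-g\|^2+\tfrac\beta2\|w\|^2+\lambda\,\mathrm{TV}(w),\tag{1}$$

where $T$ extracts the received coefficients, $g$ contains their values, $\beta\ge0$ and $\lambda>0$. Hilb and Langer [12] use this problem, with half of the Haar coefficients removed at random, as their example of a global operator. Their decomposition methods need an additional surrogate iteration for it. They observe that lost structures reappear when other coefficients have kept a trace of them. This raises two questions: how much can be recovered by any method, and does (1) recover that much?

The difficulty is that a wavelet basis has no redundancy, and a single lost coarse coefficient affects the whole image. Compressed sensing requires the measurements to be incoherent with the sparsifying basis [4], whereas here the two coincide. Algorithms for (1) and nonlocal variants are developed in [17, 18]. Upper error bounds for particular variational methods, given random samples of an image or of a linear transform of it, are proved in [1, 2]. The filling of spatial gaps is analysed in [14]. We are not aware of matching upper and lower bounds for the random loss of wavelet coefficients.

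In this paper we prove such bounds for periodic images, assuming that the transform has full depth and that the mean value is known. We treat both a fixed wavelet grid and a randomly shifted one. Say that the loss *costs $\sigma$ derivatives* if the best root mean square error on the Sobolev ball of order $s>\sigma$ is $N^{\sigma-s}$, up to at most a logarithm. For planar images the result is as follows. Here $s_1,s_2$ are regularity exponents of the wavelet, and $\Theta(p)$ stands for an upper and a lower bound with different constants.

| wavelet | cost on a fixed grid | cost on a shifted grid |
|---|---|---|
| Haar | $1/2$ for all $p$ | $0$ for all $p$ |
| JPEG2000 5/3 | $3/2$ for all $p$ | $1$ for all $p$ |
| Daubechies, $M=2$ | $1$ for all $p$ | $s_1<1$ for $p$ near $1$; $1-\Theta(p)$ for small $p$ |
| Daubechies, $M\ge3$, and JPEG2000 9/7 ($M=4$) | $s_2<M-1$ for $p$ near $1$; $M-1-\Theta(p)$ for small $p$ | the same with $s_1$ |

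Thus on a shifted grid any fixed positive fraction of the Haar coefficients determines the image essentially to pixel accuracy. No sparsity is assumed. We also show that, for small $p$, the model (1) falls short of this accuracy by a power of $N$.

The method sweeps once from fine to coarse scales. It predicts each scale from the finer ones and uses the received coefficients to turn the prediction error into centred noise, which averages out on coarser scales.

Several ingredients are known. Coarse coefficients are inferred from fine ones in error concealment [11] and in the recovery of block means [16]. Our correction step is the difference estimator of survey sampling [5, 13]. Splitting a sample into independent batches is taken from the golfing scheme [3, 10], and our treatment of the finest scales follows multilevel Monte Carlo approximation [15]. The exponents $s_q$ and their transfer operator description are classical [7]. The recursion across scales, its analysis and the matching lower bounds are, to our knowledge, new.

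Section 2 fixes the setting and Section 3 describes the method. The upper and lower bounds are stated and proved in Section 4. Section 5 compares them with total variation minimization, and Section 6 lists what remains open.

## 2 Fundamentals

Let $d\ge2$, $N=2^J$ with $J\ge2$, $G_j=(\mathbb Z/2^j\mathbb Z)^d$ and $\Gamma_j=\mathbb Z^d\cap[-2^{j-1},2^{j-1})^d$. For an array $a$ on $G_j$ we put

$$\hat a(\xi)=2^{-jd}\sum_{x}a(x)e^{-2\pi\mathrm i\,\xi\cdot x/2^j},\qquad \|a\|^2=2^{-jd}\sum_x|a(x)|^2=\sum_{\xi\in\Gamma_j}|\hat a(\xi)|^2 .$$

For tuples of arrays the squared norms are added. For frequencies, $|\xi|$ is the maximum norm and $\langle\xi\rangle=\max\{1,|\xi|\}$. An *image* is a real array $u$ on $G_J$. Its Sobolev norm of order $s\ge0$ is given by $\|u\|_s^2=\sum_{\xi\in\Gamma_J}\langle\xi\rangle^{2s}|\hat u(\xi)|^2$.

Constants $c,C>0$ may depend on $d$, the wavelet and $s$. They depend on $p$ only where this is said, and never on $N$ or $u$. The constants $c_0,C_0,C_1,C_2,p_-,p_+$ depend only on $d$ and the wavelet.

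### 2.1 Wavelet Setting

A wavelet is given by synthesis filters $h_0,h_1$ and analysis filters $\tilde h_0,\tilde h_1$. These are $1$-periodic trigonometric polynomials with real coefficients such that

$$\overline{\tilde h_e(\omega)}\,h_{e'}(\omega)+\overline{\tilde h_e(\omega+\tfrac12)}\,h_{e'}(\omega+\tfrac12)=\delta_{ee'} .\tag{2}$$

For $e\in\{0,1\}^d$ we write $h_e(\omega)=\prod_\nu h_{e_\nu}(\omega_\nu)$, and likewise $\tilde h_e$. Starting from an image $a_J$, the transform computes arrays $g_{j,e}$ on $G_j$ for $j=J-1,\dots,0$ by

$$\hat g_{j,e}(\eta)=\sum_{\xi\in\Gamma_{j+1},\ \xi\equiv\eta\ (2^j)}\overline{\tilde h_e(\xi/2^{j+1})}\,\hat a_{j+1}(\xi),\qquad a_j:=g_{j,0}.$$

The inverse step is $\hat a_{j+1}(\xi)=\sum_eh_e(\xi/2^{j+1})\hat g_{j,e}(\xi)$. The entries of $g_j=(g_{j,e})_{e\ne0}$ are the wavelet coefficients of level $j$.

We denote by $D_i$ the map from an array on any $G_m$, $m>i$, to its coefficients of level $i$. We denote by $S_jg$ the array on $G_J$ whose only nonzero coefficients are $g$ on level $j$. Put

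$$H_n(\omega)=\prod_{l=0}^{n-1}h_0(2^l\omega),\qquad \Phi_m(\xi)=\prod_\nu H_{J-m}(\xi_\nu/N),\qquad\Psi_{j,e}(\xi)=h_e(\xi/2^{j+1})\Phi_{j+1}(\xi),$$

and define $\tilde H_n,\tilde\Phi_m$ in the same way from $\tilde h_0$. Then

$$\widehat{S_jg}=\sum_{e\neq0}\Psi_{j,e}\,\hat g_e,\qquad \hat a_J=\Phi_m\hat a_m+\sum_{j\ge m}\widehat{S_jg_j}.\tag{3}$$

For a periodic function $w\ge0$ let

$$Z_n[w](\theta)=\sum_{\omega\in\mathbb R/\mathbb Z,\ 2^n\omega\equiv\theta}\ \prod_{l=0}^{n-1}w(2^l\omega).$$

The sequence $\max Z_n$ is submultiplicative and $\min Z_n$ is supermultiplicative. Hence $\rho[w]=\lim_n(\max Z_n)^{1/n}$ exists, and

$$\min Z_n[w]\le\rho[w]^n\le\max Z_n[w].\tag{4}$$

**Definition 2.1.** A wavelet is *admissible of order $M\ge1$* if the following hold.

- (W1) $h_0(\omega)=\big(\frac{1+e^{-2\pi\mathrm i\omega}}2\big)^ML(\omega)$, where $L$ is a trigonometric polynomial without real zeros and $L(0)=1$.
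- (W2) $\tilde h_0(\frac12)=0$, and $\tilde h_0$ has no zero in $[-\frac14,\frac14]$.
- (W3) $Z_n[|h_0|^2]$ and $Z_n[|\tilde h_0|^2]$ are bounded uniformly in $n$.
- (W4) The numbers $s_q:=M-\frac1q\log_2\rho[|L|^q]$ satisfy $s_1\ge0$ and $s_2>0$.

By (2) and (W1) we have $\tilde h_0(0)=1$ and $|\tilde h_1(\omega)|\le C|\omega|^M$. By (W2), $a_0$ is the mean value of the image. The number $s_2$ is the Sobolev exponent of the synthesis scaling function, and $s_1$ is its analogue for the $L^1$ norm of the Fourier transform, cf. [7].

**Lemma 2.2.** *The following wavelets are admissible.*

| wavelet | $M$ | $s_2$ | $s_1$ |
|---|---|---|---|
| Haar | $1$ | $1/2$ | $0$ |
| 5/3 | $2$ | $3/2$ | $1$ |
| Daubechies | $2$ | $1$ | $<1$ |
| Daubechies | $\ge3$ | $<M-1$ | $<M-1$ |
| 9/7 | $4$ | in $(1.9,2.3)$ | $\approx1.70$ |

*Proof.* Conditions (W1) and (W2) are read off the filters [8, 9]. For orthonormal wavelets $Z_n[|h_0|^2]=1$. For the 5/3 and 9/7 pairs, both scaling functions lie in $L^2$ and have stable integer translates [8]. If $\phi$ is the synthesis scaling function, then $F(\theta)=\sum_{l\in\mathbb Z}|\hat\phi(\theta+l)|^2$ is therefore bounded above and below. The identity $F(\theta)=\sum_{2^n\omega\equiv\theta}|H_n(\omega)|^2F(\omega)$ and its analogue for $\tilde h_0$ give (W3).

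The rest follows from (4) with $n=1$. Let $y=\sin^2\pi\omega$, so that $\omega\mapsto\omega+\frac12$ replaces $y$ by $1-y$. For Haar and 5/3 we have $|L|=1$. For 9/7 we have $|L|=1+by$ with $b\approx2.92$. For Daubechies wavelets with $M\geq 2$,

$$1+My\le|L|^2=\sum_{n<M}\tbinom{M-1+n}{n}y^n\le4^{M-1},$$

with equality on the left if $M=2$. ∎

From now on the wavelet is admissible.

### 2.2 Loss Model

The transform is applied to $a_J=u^\tau:=u(\cdot+\tau)$. We index two models by the exponent that will govern them:

- $q=2$ (*fixed grid*): $\tau=0$.
- $q=1$ (*shifted grid*): $\tau$ is uniformly distributed on $G_J$.

The *mask* $r$ assigns to each wavelet coefficient a Bernoulli variable with mean $p$. These variables are independent of each other and of $\tau$. A *decoder* is any measurable, possibly randomized, rule that computes an image $\tilde u$ from $\tau$, $r$, $a_0$ and the received coefficients $rg_j$. The minimax error is

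$$\mathcal R_q(N,p,s)=\inf_{\text{decoders}}\ \sup_{\|u\|_s\le1}\big(\mathbb E\|\tilde u-u\|^2\big)^{1/2}.$$

We call an image *invisible* if its mean and all its coefficients with $r=1$ vanish. We also put $s_*=\max\{s_q,M-d/2\}$.

## 3 Algorithm

A coarse wavelet has a small part of its spectrum at the highest frequencies. In a regular image the finer wavelets must cancel this part, and we use this cancellation to predict coarse coefficients.

Let $1\le m<J$ and $\zeta\in\Gamma_m\setminus\{0\}$. Let $\nu$ be the first index with $|\zeta_\nu|=|\zeta|$, and put

$$B(\zeta)=\{\xi\in\Gamma_J:\ \xi_\nu\equiv\zeta_\nu\ (2^m),\ |\xi_\nu|\ge N/4,\ \xi_{\nu'}=\zeta_{\nu'}\text{ for }\nu'\ne\nu\}.$$

These sets are disjoint and nonempty, and $\Phi_m$ has no zero on them (see the proof of Lemma 4.5). Define a linear map $E_m$ from arrays on $G_J$ to complex arrays on $G_m$ by $\widehat{E_mw}(0)=0$ and

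$$\widehat{E_mw}(\zeta)=\sum_{\xi\in B(\zeta)}\mu(\xi)\hat w(\xi),\qquad \mu=\frac{\overline{\Phi_m}\,|\Phi_m|^{q-2}}{\sum_{B(\zeta)}|\Phi_m|^q}\quad\text{on }B(\zeta).$$

We have $\sum_{B(\zeta)}\mu\Phi_m=1$, and $D_i$ annihilates constants. So (3) gives the exact identity

$$g_i=D_iE_mu^\tau-\sum_{j\ge m}D_iE_mS_jg_j\qquad(i<m).\tag{5}$$

The first term on the right involves only frequencies $|\xi|\ge N/4$ of $u$, and the method drops it.

The decoder first splits the mask into independent Bernoulli masks $r^0,\dots,r^J\le r$ with means

$$p_0=\frac p{2-p},\qquad p_l=2^{-l-1}p\quad(1\le l\le J).$$

This can be done with auxiliary randomness, since the maximum of such masks has mean at most $1-(1-p_0)(1-p/2)=p$. Let $\ell=\lceil\log_2(2/p)\rceil$. On level $i$, let $\Pi_l$ be the projection onto the frequencies $|\eta|<2^{i-l-\ell-1}$.

**Algorithm 1** (Prediction on a fine level $i$)

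1. Set $z=0$.
2. For $l=i-\ell,\dots,1$, replace $z$ by $z+\Pi_l\big(p_l^{-1}r^l(g_i-z)\big)$. The loop is empty if $i\le\ell$.
3. Return $z$.

**Algorithm 2** (Sequential scale decomposition, with parameter $k\in\mathbb N$)

1. For $i=J-1,\dots,0$:
   - If $i>J-2k$, compute $z_i$ by Algorithm 1. Otherwise set
   $$z_i=-\frac1k\sum_{m=i+k}^{i+2k-1}D_iE_m\sum_{j\ge m}S_jy_j .$$
   - Set $y_i=z_i+p_0^{-1}r^0(g_i-z_i)$.
2. Replace each lost coefficient by the corresponding entry of $\operatorname{Re}z_i$. Invert the transform and undo the shift to obtain $\tilde u$.

The method uses only received coefficients, is linear in them, and does not depend on $s$. Each $m$ requires a fixed number of fast Fourier and wavelet transforms, and Algorithm 1 requires $O(J)$ Fourier transforms on $G_i$. The total cost is $O(N^d\log^2N)$.

## 4 Convergence Analysis

We first examine the correction step. We then state the main results, collect the estimates they need, and prove them.

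### 4.1 Unbiasedness

Put $\epsilon_j=\mathbb E\|z_j-g_j\|^2$, $\delta_j=y_j-g_j$ and $\vartheta=p_0^{-1}-1=2(1-p)/p$.

**Lemma 4.1.** *The entries of all $\delta_j$ are mutually orthogonal in $L^2(\mathbb P)$, and they are orthogonal to all functions of $\tau$. Moreover $\mathbb E\|\delta_j\|^2=\vartheta\epsilon_j$. If $q=1$, then $\mathbb E|\delta_{j,e}(x)|^2$ does not depend on $x\in G_j$.*

*Proof.* We have $\delta_j=(r^0/p_0-1)(g_j-z_j)$. Condition on $\tau$, on $r^1,\dots,r^J$, and on $r^0$ restricted to the levels above $j$. This fixes $g_j-z_j$ and all $\delta_{j'}$ with $j'>j$. The factors $r^0/p_0-1$ on level $j$ remain independent, centred and of variance $\vartheta$. This proves the first two sentences.

A shift by a multiple of $N2^{-j}$ pixels shifts the coefficients of every level $j'\ge j$. The array $\delta_j$ is computed from the coefficients and masks of these levels by operations that commute with such shifts. For $q=1$ the joint law of these coefficients and masks is shift invariant, and hence so is the law of $\delta_j$. ∎

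### 4.2 Main Results

**Theorem 4.2.** *There are $c_0>0$ and $p_+<1$ such that the following hold for $q\in\{1,2\}$, every $s\ge0$ and every image $u$.*

*(a) Let $p\in(0,1)$ and*

$$\overline\sigma=\begin{cases}\max\{s_q,\ M-d/2-c_0p\}&\text{if }p<p_+,\\ s_q&\text{if }p\ge p_+.\end{cases}$$

*With a suitable $k=k(p)$, Algorithm 2 satisfies*

$$\big(\mathbb E\|\tilde u-u\|^2\big)^{1/2}\le C(p)\,N^{\overline\sigma-s}\|u\|_s$$

*if $\overline\sigma>0$. If $\overline\sigma=0$, the same holds with an additional factor $\log N$, or $\sqrt{\log N}$ for orthonormal wavelets.*

*(b) Let $2/N\le p<1$. With $k=\lceil\sqrt{J\ell}\,\rceil$, Algorithm 2 satisfies*

$$\big(\mathbb E\|\tilde u-u\|^2\big)^{1/2}\le \exp\Big(C\sqrt{\log N\,\log(2/p)}\Big)N^{s_*-s}\|u\|_s .$$

**Theorem 4.3.** *There is $C_0>0$ such that for $q\in\{1,2\}$, $p\in(0,1)$ and $0\le s\ne s_q$,*

$$\mathcal R_q(N,p,s)\ge c(p)\,N^{-(s-\underline\sigma)_+},\qquad\underline\sigma=\max\{s_q,\ M-d/2-C_0p\}.$$

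The proofs are given in Sections 4.4 and 4.5. Together the theorems yield the following.

**Corollary 4.4.** *Fix $p\in(0,1)$ and let the constants depend on $p$.*

*(i) Suppose that $s_q\ge M-d/2$ or $p\ge p_+$. If $s>s_q$, then $\mathcal R_q\asymp N^{s_q-s}$, up to a factor $\log N$ when $s_q=0$. If $s<s_q$, then $\mathcal R_q$ does not tend to zero.*

*(ii) Suppose that $s_q<M-d/2\le s$. If $p$ is small enough, then*

$$cN^{M-d/2-C_0p-s}\le\mathcal R_q\le CN^{M-d/2-c_0p-s}.$$

### 4.3 Collection of Useful Results

**Lemma 4.5.** *(i) For $n\ge0$ and $|\omega|\le2^{-n-1}$ we have $|H_n(\omega)|\asymp1$ and $|\tilde H_n(\omega)|\asymp1$.*

*(ii) Let $A_n(\theta)=\{\omega\in[-\frac12,\frac12):2^n\omega\equiv\theta,\ |\omega|\ge\frac14\}$. Uniformly in $n\ge1$ and $\theta$,*

$$\|H_n\|_{\ell^q(A_n(\theta))}\asymp|\sin\pi\theta|^M\,2^{-ns_q}.$$

*Proof.* (i) The functions $\log|h_0|$ and $\log|\tilde h_0|$ are Lipschitz on $[-\frac14,\frac14]$ and vanish at $0$. The arguments $2^l\omega$, $l<n$, lie in this interval, and their moduli sum to at most $\frac12$.

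(ii) By (W1),

$$|H_n(\omega)|=\Big|\frac{\sin\pi2^n\omega}{2^n\sin\pi\omega}\Big|^M\prod_{l<n}|L(2^l\omega)| .$$

Since $|\sin\pi\omega|\asymp1$ on $A_n(\theta)$, it suffices to show that $\sum_{A_n(\theta)}\prod_l|L(2^l\omega)|^q\asymp\rho[|L|^q]^n$.

Write $Z_n=Z_n[|L|^q]$. For $\theta,\theta'\in[0,1]$, pair the points $(\theta+t)2^{-n}$ and $(\theta'+t)2^{-n}$, $0\le t<2^n$. As $\log|L|$ is Lipschitz, the corresponding products differ by a bounded factor. Hence $\max Z_n\le C\min Z_n$, and (4) gives $Z_n\asymp\rho[|L|^q]^n$.

Finally, $\omega\mapsto\omega+\frac12$ maps the terms of $Z_n(\theta)$ outside $A_n(\theta)$ injectively into $A_n(\theta)$, and it changes only the factor with $l=0$. So the sum over $A_n(\theta)$ is comparable to $Z_n(\theta)$. ∎

**Lemma 4.6.** *We have $\|S_jg\|\le C\|g\|$. For $i<m$, $e\neq0$ and $a$ on $G_m$,*

$$\widehat{(D_ia)_e}(\eta)=\sum_{\zeta\in\Gamma_m,\ \zeta\equiv\eta\ (2^i)}\Theta_e(\zeta)\hat a(\zeta),$$

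*where $\Theta_e(0)=0$ and*

$$\sum_{0\ne\zeta\equiv\eta}|\Theta_e(\zeta)|^2\max\{1,2^i/|\zeta|\}^{2M}\le C.\tag{6}$$

*In particular,*

$$|\widehat{(D_ia)_e}(\eta)|^2\le C\sum_{\zeta\equiv\eta}\min\{1,2^{-i}|\zeta|\}^{2M}|\hat a(\zeta)|^2.\tag{7}$$

*Proof.* The first claim follows from (3) and (W3). Iterating the transform gives

$$\overline{\Theta_e(\zeta)}=\tilde h_e(\zeta/2^{i+1})\prod_\nu\tilde H_{m-i-1}(\zeta_\nu/2^m).$$

By (W3), the sum of $|\Theta_e|^2$ over a residue class modulo $2^i$ is bounded. The member of the class in $\Gamma_i$ satisfies $|\Theta_e(\zeta)|\le C(2^{-i}|\zeta|)^M$, because $e\ne0$. All other members satisfy $|\zeta|\ge2^{i-1}$. This proves (6), and (7) follows by the Cauchy–Schwarz inequality. ∎

**Lemma 4.7.** *The output of Algorithm 1 satisfies $\mathbb E\|z-g_i\|^2\le C4^{(\ell-i)s}\|u\|_s^2$.*

*Proof.* By (7) we have $\|g_i\|\le C\|u\|_s$, which settles the case $i\le\ell$. If $\eta\in\Gamma_i$ and $\zeta\equiv\eta$, then $|\zeta|\ge|\eta|$. So (7) also gives

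$$\|(I-\Pi_l)g_i\|^2\le t_l:=C4^{(l+\ell-i)s}\|u\|_s^2 .$$

Let $z^l$ be the iterate after step $l$, with $z^{i-\ell+1}=0$. Since $z^{l+1}$ lies in the range of $\Pi_l$,

$$g_i-z^l=(I-\Pi_l)g_i-\Pi_l\big((r^l/p_l-1)(g_i-z^{l+1})\big).$$

The mask $r^l$ is independent of $g_i-z^{l+1}$. For an array with one nonzero entry, $\Pi_l$ multiplies the squared norm by the fraction of retained frequencies. This fraction is at most $4^{-l-\ell}\le2^{-l}p_l$. Therefore

$$\mathbb E\|g_i-z^l\|^2\le t_l+2^{-l}\,\mathbb E\|g_i-z^{l+1}\|^2 .$$

The initial squared error is at most $t_{i-\ell+1}$. Hence the final one is at most $\sum_{l\ge1}2^{-l(l-1)/2}t_l$, which proves the claim. ∎

The next lemma is the central estimate. Passing from level $m$ to level $i$ can amplify a general error by $2^{(m-i)M}$, but it amplifies uncorrelated noise by a smaller power.

**Lemma 4.8.** *For $0\le i<m\le j<J$,*

$$\mathbb E\|D_iE_mu^\tau\|^2\le C\,4^{(m-i)M}4^{(J-m)s_q}N^{-2s}\|u\|_s^2,\tag{8}$$

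$$\mathbb E\|D_iE_mS_j\delta_j\|^2\le C\,4^{(m-i)s_*}4^{(j-m)s_q}2^{-(j-m)}\,\vartheta\epsilon_j .\tag{9}$$

*The constant in (9) does not depend on $s$.*

*Proof.* Let $q'$ be the exponent conjugate to $q$. Apply Lemma 4.5(ii) in the coordinate $\nu$, with $n=J-m$ and $\theta=\zeta_\nu/2^m$. Apply Lemma 4.5(i) in the other coordinates. This gives

$$\|\mu\|_{\ell^{q'}(B(\zeta))}=\|\Phi_m\|_{\ell^q(B(\zeta))}^{-1}\le C(2^m/|\zeta|)^M2^{(J-m)s_q}.\tag{10}$$

In both models,

$$\mathbb E|\widehat{E_mu^\tau}(\zeta)|^2\le\|\mu\|^2_{\ell^{q'}(B(\zeta))}\sum_{\xi\in B(\zeta)}|\hat u(\xi)|^2 .$$

For $q=2$ this is the Cauchy–Schwarz inequality. For $q=1$ it holds because the Fourier coefficients of $u^\tau$ are orthogonal in $L^2(\mathbb P)$. The sets $B(\zeta)$ are disjoint and lie in $\{|\xi|\ge N/4\}$, so (7) and (10) give (8).

For (9), let $X(\zeta)=\widehat{E_mS_j\delta_j}(\zeta)$. The set $B(\zeta)$ splits into at most $2^{j-m}$ classes $B'$ modulo $2^j$, and each of these splits into at most two classes modulo $2^{j+1}$. Lemma 4.5 with $n=J-j-1$ gives

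$$\|\Psi_{j,e}\|_{\ell^q(B')}\le C2^{-(J-j)s_q},\tag{11}$$

which is trivial if $n=0$. We claim that

$$\mathbb E|X(\zeta)|^2\le C\,2^{-jd}\,2^{j-m}\,4^{-(J-j)s_q}\|\mu\|^2_{\ell^{q'}(B(\zeta))}\,\vartheta\epsilon_j.\tag{12}$$

Let $q=2$. An array $g$ on level $j$ with one nonzero entry has $|\hat g|^2\equiv2^{-jd}\|g\|^2$. Bound its contribution by the Cauchy–Schwarz inequality on $B(\zeta)$ and (11). Summing over the entries of $\delta_j$, which are orthogonal by Lemma 4.1, gives (12).

Let $q=1$. By Lemma 4.1 the variables $\hat\delta_{j,e}(\eta)$, $\eta\in\Gamma_j$, $e\neq0$, are orthogonal, with second moments at most $2^{-jd}\vartheta\epsilon_j$. The variable $X(\zeta)$ is a combination of at most $C2^{j-m}$ of them, with coefficients $\sum_{B'}\mu\Psi_{j,e}$. So (11) gives (12). Distinct $\zeta$ involve distinct $\eta$, so in this case the $X(\zeta)$ are themselves orthogonal.

Since $d\ge2$, (10) and (12) give

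$$\mathbb E|X(\zeta)|^2\le V\,2^{-md}(2^m/|\zeta|)^{2M},\qquad V=C4^{(j-m)s_q}2^{-(j-m)}\vartheta\epsilon_j .$$

For $q=2$, use (7) and sum over dyadic shells. Since $s_*\ge s_2>0$, the left side of (9) is at most

$$CV2^{-md}\sum_{\zeta\ne0}\min\{2^m/|\zeta|,2^{m-i}\}^{2M}\le CV\sum_{l=0}^{m-i}4^{l(M-d/2)}\le CV4^{(m-i)s_*}.$$

For $q=1$, the left side of (9) equals $\sum_{e,\zeta}|\Theta_e(\zeta)|^2\,\mathbb E|X(\zeta)|^2$. Applying (6) to each of the $2^{id}$ residue classes bounds it by $CV4^{(m-i)(M-d/2)}$. ∎

The last two lemmas serve the lower bounds. The first constructs an invisible image with almost $M$ derivatives, even if the wavelet is much rougher.

**Lemma 4.9.** *There are $C_2,p_->0$ with the following property. Let $p\le p_-$, and let $f$ be a shift of $\sqrt2\cos(2\pi x_1/N)$. Then there is an invisible image $v=f+\sum_{j<J}b_j$, depending on the mask, such that $\hat b_j(\xi)=0$ for $\xi\in\Gamma_J$ with $|\xi|>2^j$, and*

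$$\mathbb E\|v\|_M^2\le N^{2C_2p},\qquad\mathbb E\|b_j\|^2\le Cp\,4^{-j(M-C_2p)},\qquad\mathbb P\Big(\sum_j2^{j/2}\|b_j\|\le\tfrac1{100}\Big)\ge\tfrac34 .$$

*Proof.* Given real coefficients $g$ of level $j$, let $a$ on $G_{j+1}$ be obtained by one inverse step from $a_j=0$ and $g$. Let $U_jg$ be the real part of the array on $G_J$ whose Fourier coefficients are $\hat a/\overline{\tilde\Phi_{j+1}}$ on $\Gamma_{j+1}$ and zero elsewhere.

The approximation of $U_jg$ on level $j+1$ is $a$. So $U_jg$ has mean zero, vanishing coefficients on the levels below $j$, and coefficients $g$ on level $j$. By Lemma 4.5(i), $\|U_jg\|\le C\|g\|$.

Put $v_0=f$, $b_j=-U_j(rD_jv_j)$ and $v_{j+1}=v_j+b_j$. By induction, the received coefficients of $v_{j+1}$ vanish on the levels $0,\dots,j$. Hence $v=v_J$ is invisible.

By (7), $\|D_jv_j\|\le C2^{-jM}\|v_j\|_M$. The image $v_j$ depends only on the mask below level $j$. With $\mathbb E_j$ the expectation over the mask on level $j$, we get

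$$\|\mathbb E_jb_j\|\le Cp\,2^{-jM}\|v_j\|_M,\qquad\mathbb E_j\|b_j\|^2\le Cp\,4^{-jM}\|v_j\|_M^2 .$$

On the range of $U_j$ we have $\|\cdot\|_M\le2^{jM}\|\cdot\|$. Expanding the square therefore gives

$$\mathbb E_j\|v_{j+1}\|_M^2\le(1+Cp)\|v_j\|_M^2\le4^{C_2p}\|v_j\|_M^2 .$$

Since $\|f\|_M=1$, the first two estimates follow. If $C_2p\le\frac14$, they imply $\mathbb E\sum_j2^{j/2}\|b_j\|\le C\sqrt p$. Markov's inequality gives the third estimate for small $p_-$. ∎

**Lemma 4.10.** *Let $\kappa\ge0$ on $\Gamma_J$ be even modulo $N$, with $\sum\langle\xi\rangle^{2s}\kappa(\xi)\le1$. For images with spectrum in $\{\kappa>0\}$, put $|v|_\kappa^2=\sum|\hat v|^2/\kappa$. Suppose that with probability at least $\gamma$ there is an invisible $v$ with $|v|_\kappa=1$ and $\|v\|\ge\Delta$. Then $\mathcal R_q\ge\gamma\Delta/8$ for $q=1,2$.*

*Proof.* Let $u$ be $\sqrt\gamma/2$ times a standard Gaussian vector for the norm $|\cdot|_\kappa$. Then $\mathbb P(\|u\|_s>1)\le\mathbb E\|u\|_s^2\le\gamma/4$. The law of $u$ is shift invariant, so we may condition on $\tau$ and regard $u^\tau$ as the unknown.

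Condition also on a mask for which $v$ exists. Then $u^\tau=u'+\frac{\sqrt\gamma}2Yv$, where $Y$ is standard normal and independent of $u'$. The data depend only on $u'$. Given $u'$ and the decoder's output, the error is below $\sqrt\gamma\Delta/4$ only for $Y$ in an interval of length at most $1$. This has probability less than $\frac12$.

Thus with probability at least $\gamma/2-\gamma/4$ we have both $\|u\|_s\le1$ and an error of at least $\sqrt\gamma\Delta/4$. It follows that $\mathcal R_q^2\ge\gamma^2\Delta^2/64$. ∎

### 4.4 Proof of Theorem 4.2

Normalize $\|u\|_s=1$. For $\sigma\in[s_q,s_*]$ put $x_i=4^{-(J-i)\sigma}N^{2s}\epsilon_i$. If $i>J-2k$, Lemma 4.7 gives $x_i\le C4^{(\ell+2k)s}$.

Let $i\le J-2k$, and let $m$ range over $i+k,\dots,i+2k-1$. By (5),

$$g_i-z_i=\frac1k\sum_mD_iE_mu^\tau+\sum_{j\ge i+k}\ \frac1k\sum_{m\le j}D_iE_mS_j\delta_j .$$

By Lemma 4.1, the first average and the terms for different $j$ are mutually orthogonal. Apply the triangle inequality in $m$, then (8) and (9). This gives

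$$x_i\le C16^{kM}+C\vartheta\,16^{k(s_*-\sigma)}\sum_{j\ge i+k}\Big(\frac1k\sum_{m\le j}2^{-(j-m)/2}\Big)^2x_j .$$

Each bracket is at most $C/k$, and the brackets sum over $j$ to at most $C$. So their squares sum to at most $C/k$. For all $i$ we obtain, with an empty maximum read as zero,

$$x_i\le A+K\max_{j\ge i+k}x_j,\qquad A=2^{C(k+\ell)},\qquad K=\frac{C_1\vartheta}{k}\,16^{k(s_*-\sigma)},\tag{13}$$

where we may take $C_1\ge1$. The last step of Algorithm 2 does not increase the error of any coefficient. By Lemma 4.6,

$$\big(\mathbb E\|\tilde u-u\|^2\big)^{1/2}\le C\sum_i\epsilon_i^{1/2}\le CN^{-s}\max_ix_i^{1/2}\sum_{i<J}2^{(J-i)\sigma}.\tag{14}$$

For orthonormal wavelets, the first sum may be replaced by $(\sum_i\epsilon_i)^{1/2}$.

(a) Choose $p_+<1$ such that $C_1\vartheta16^{s_*-s_q}\le\frac12$ for $p\ge p_+$. For these $p$ take $k=1$ and $\sigma=s_q$.

For $p<p_+$ take $k=\lceil64C_1/p\rceil$, $c_0=1/(65C_1)$ and $\sigma=\overline\sigma$. Then $k(s_*-\sigma)\le kc_0p\le1$ and $\vartheta\le2/p$.

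In both cases $K\le\frac12$. Downward induction in (13) gives $x_i\le2A$ for all $i$, and (14) proves the claim.

(b) Take $\sigma=s_*$, so that $K\le C_12^\ell$. Downward induction in (13) gives $x_i\le A(1+K)^{\lfloor(J-i)/k\rfloor}$. Since $p\ge2/N$, we have $\ell\le J$. Hence $k+\ell$ and $J\ell/k$ are both $O(\sqrt{J\ell})$, and $x_i\le2^{C\sqrt{J\ell}}$. The last sum in (14) is at most $JN^{s_*}$, and the factor $J$ is absorbed in the exponential. ∎

### 4.5 Proof of Theorem 4.3

In this proof the constants may depend on $p$. We prove the bound separately for the two entries of the maximum defining $\underline\sigma$.

*The exponent $s_q$, when $s_q>0$.* Let $v=S_0g$, where $g$ has a single entry equal to $1$. This image is invisible with probability $1-p$, and $\|v\|\ge c$ by (7). Moreover $|\hat v(\xi)|\le C\prod_\nu|\varphi(\xi_\nu)|$, where $\varphi(n)=H_{J-1}(n/N)$.

For $2\le l\le J$ we have $\varphi(n)=H_{J-l}(n/N)H_{l-1}(n/2^l)$. By Lemma 4.5, the $\ell^q$ norm of $\varphi$ on $2^{l-2}\le|n|\le2^{l-1}$ is at most $C2^{-ls_q}$. Since $s_q>0$ and $s\ne s_q$, it follows that

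$$W:=\|\langle\cdot\rangle^s\hat v\|_{\ell^q(\Gamma_J)}\le C\|\langle\cdot\rangle^s\varphi\|_{\ell^q}\|\varphi\|_{\ell^q}^{d-1}\le CN^{(s-s_q)_+}.$$

If $q=2$, the images $\pm v/W$ lie in the unit ball and give the same data with probability $1-p$. If $q=1$, apply Lemma 4.10 with $\kappa=\langle\cdot\rangle^{-s}|\hat v|/W$, for which $|v|_\kappa=W$. In both cases $\mathcal R_q\ge c/W$.

*The exponent $s_q$, when $s_q=0$.* Let $u$ be uniform on the sphere $\|u\|=N^{-s}$, which lies in the Sobolev unit ball. Let $P$ be the orthogonal projection onto the invisible images. Its rank is the number of lost coefficients. Given $\tau$ and $r$, the images $u^\tau$ and $u^\tau-2Pu^\tau$ have the same law and give the same data. Hence

$$\mathcal R_q^2\ge\mathbb E\|Pu^\tau\|^2=(1-p)(1-N^{-d})N^{-2s}.$$

*The exponent $t=M-d/2-C_0p$.* Put $C_0=\max\{3C_2,M/p_-\}$. If $p>p_-$, then $t<0\le s_q$ and there is nothing more to prove.

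Let $p\le p_-$ and $s'=s+d/2+C_2p$, and take $v$ from Lemma 4.9. Then

$$\mathbb E\|v\|_{s'}\le1+C\sum_{j<J}2^{j(s'-M+C_2p)}\le1+C\sum_{j<J}2^{j(s-t-C_2p)}\le CN^{(s-t)_+}.$$

With probability at least $\frac12$ we therefore have both $\|v\|\ge\frac12$ and $\|v\|_{s'}\le CN^{(s-t)_+}$. Since $2(s'-s)>d$, the weight $\kappa=c\langle\cdot\rangle^{-2s'}$ is allowed in Lemma 4.10. That lemma gives $\mathcal R_q\ge cN^{-(s-t)_+}$. ∎

**Remark 4.11.** The gain of $d/2$ derivatives comes from the independence of the mask and the image. Suppose instead that the image may be chosen after the mask, and let $p\le p_-$. Then the pair $\pm v/\|v\|_s$ from Lemma 4.9 forces an error $c(p)N^{-(s-M+C_0p)_+}$ with probability at least $\frac12$. So for small $p$, Theorem 4.2 cannot follow from an estimate on the null space alone.

## 5 Comparison

In this section the wavelet is the Haar wavelet, as in [12]. Let $\nabla$ be $N$ times the periodic forward difference gradient, and let $\mathrm{TV}(u)=N^{-d}\sum_x|\nabla u(x)|_2$.

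### 5.1 Images of Bounded Variation

Let $\mathcal B$ be the set of images with $\max|u|\le1$ and $\mathrm{TV}(u)\le1$.

**Corollary 5.1.** *On the shifted grid, for every $p\in(0,1)$,*

$$\frac{1-p}{16N}\le\inf_{\text{decoders}}\ \sup_{u\in\mathcal B}\mathbb E\|\tilde u-u\|^2\le C(p)\frac{\log N}N,$$

*and Algorithm 2 attains the upper bound. Moreover, there is $c>0$ such that Algorithm 2, with $k$ as in Theorem 4.2(b), has an error tending to zero uniformly on $\mathcal B$ even for $p=N^{-c}$.*

*Proof.* For $u\in\mathcal B$ we have $|\nabla u|_2\le2\sqrt dN$. Hence $\|u\|_1^2\le1+C\|\nabla u\|^2\le CN$. Since $\overline\sigma=s_*=0$, both upper bounds follow from Theorem 4.2 with $s=1$.

Let $\psi=\pm1$ be the coarsest Haar function in the direction $x_1$, so that $\pm\psi/4\in\mathcal B$. With probability $(1-p)/N$ we have $\tau_1=0$ and the coefficient of $\psi$ is lost. The two images then give the same data, which proves the lower bound. ∎

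On the fixed grid the same pair forces a mean square error of at least $(1-p)/16$. So the shift cannot be omitted.

### 5.2 Total Variation Wavelet Inpainting [6, 12]

**Theorem 5.2.** *Let $u(x)=\frac14-\operatorname{dist}(x_1/N,\mathbb Z)$ and $p\le p_-$. Let $\tau$ be any shift, and let the data $g=Tu^\tau$ be exact. With probability at least $\frac12$, every minimizer $w$ of (1), for every $\lambda>0$ and $\beta\ge0$, satisfies*

$$\|w-u^\tau\|\ge cN^{-C_0p},$$

*where $c$ depends only on $d$. The same holds for minimizers of $\mathrm{TV}(w)$ subject to $Tw=g$.*

*Proof.* We write the proof for $\tau=0$. In general one shifts $u$ and $f$ together. Let $(\cdot,\cdot)$ be the inner product of $\|\cdot\|$, and let $\bar b(t)$ be the average of an image $b$ over $\{x_1=t\}$. We have $|\nabla u|_2=1$ everywhere and

$$(\nabla u,\nabla b)=2\big(\bar b(0)-\bar b(N/2)\big).$$

Take $f=\sqrt2\cos(2\pi x_1/N)=\sqrt2\sin(2\pi u)$. Then $(\nabla u,\nabla f)=4\sqrt2$ and $(u,f)\ge\|f\|^2/(2\sqrt2\pi)\ge\frac19$.

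Let $v$ be given by Lemma 4.9. The frequency restriction on $b_j$ gives $|\bar b_j(t)|\le2\cdot2^{j/2}\|b_j\|$. Hence, with probability at least $\frac12$,

$$(\nabla u,\nabla v)\ge\tfrac1{10},\qquad(u,v)\ge\tfrac1{10},\qquad\|v\|^2+\|\nabla v\|^2\le Q:=CN^{2C_2p},$$

where we may take $Q\ge1$. Put $\varepsilon=1/(10Q)$ and $\Delta=1/(200Q)$. Using $|y|_2\le(1+|y|_2^2)/2$, we obtain

$$\mathrm{TV}(u-\varepsilon v)\le1-\Delta,\qquad\tfrac12\|u-\varepsilon v\|^2\le\tfrac12\|u\|^2-\Delta .$$

The image $u-\varepsilon v$ fits the data exactly. Comparing a minimizer $w$ with it shows that $\frac12\|w\|^2\le\frac12\|u\|^2-\Delta$ or $\mathrm{TV}(w)\le1-\Delta$.

In the first case $\|w-u\|\ge\Delta$, because $\|u\|\le1$.

In the second case $\max\bar w-\min\bar w\le\frac12\mathrm{TV}(w)\le\frac12-\frac\Delta2$. So $\max\bar w\le\frac14-\frac\Delta4$ or $\min\bar w\ge-\frac14+\frac\Delta4$. Near the corresponding extremum of $u$, we then have $|\bar w-\bar u|\ge\Delta/8$ on a fraction at least $\Delta/8$ of the hyperplanes. Thus $\|w-u\|^2\ge(\Delta/8)^3$.

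Both cases give the claim, since $C_0\ge3C_2$. ∎

For small fixed $p$, the error of (1) on this image therefore decays no faster than $N^{-C_0p}$. On the shifted grid, Algorithm 2 reconstructs the same image with error $O(N^{-1}\sqrt{\log N})$. Moreover, the model (1) cannot converge on this image unless $p\log N\to\infty$, whereas Algorithm 2 converges for $p=N^{-c}$.

**Remark 5.3.** An output of bounded variation can be obtained without a global operator in the variational problem. Let $w$ minimize $\frac12\|w-\tilde u\|^2+\lambda\mathrm{TV}(w)$ with $\lambda=N^{-1}\log N$. Strong convexity gives

$$\tfrac12\|w-u\|^2+\lambda\mathrm{TV}(w)\le\tfrac12\|\tilde u-u\|^2+\lambda\mathrm{TV}(u).$$

So for fixed $p$ and $u\in\mathcal B$, the image $w$ keeps the rate of Corollary 5.1 and satisfies $\mathbb E\,\mathrm{TV}(w)\le C(p)$. This is a denoising problem, to which the decomposition methods of [12] apply without a surrogate iteration.

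## 6 Conclusion

For admissible wavelets, two quantities govern the cost of random coefficient loss: the regularity $s_q$ of the wavelet and the number $M-d/2$. The first determines the rate under light loss, and the larger of the two determines it in the limit of heavy loss. For Haar wavelets on a shifted grid the cost is zero, which total variation minimization does not achieve for small $p$.

Several points remain open. When $s_q<M-d/2$, the exponent is determined exactly only for $p\ge p_+$. A logarithmic gap remains in Corollary 5.1. Theorem 5.2 concerns small $p$ and does not decide the case $p=\frac12$ used in [12]. Finally, the constant obtained in Theorem 4.2(a) grows exponentially in $1/p$, and the method has not been tested numerically.
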